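\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amssymb,esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\g}{\mathsf{g}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\ep}{\varepsilon}
\newcommand{\mub}{\mu_\beta}
\newcommand{\muv}{\mu_\infty}
\newcommand{\Sint}{\mathring{\Sigma}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Thermal equilibrium measure of Riesz gases]{Logarithmic loss and anomalous bulk correction for the thermal equilibrium measure of Riesz gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

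\begin{abstract}
For a Coulomb gas with a regular droplet, Armstrong and Serfaty proved that the potential of the thermal equilibrium measure converges at the rate $\beta^{-1}$ as $\beta\to\infty$, and that its density has a bulk expansion in powers of $\beta^{-1}$. We study how much of this survives for Riesz interactions of exponent $s\ge0$ with $d-2<s<d$. Let $\alpha=(d-s)/2$. For every smooth confining potential with suitable growth, the rate is exactly $\beta^{-1}\log\beta$, with an asymptotic constant between $\frac{1-\alpha}{1+\alpha}$ and $1$. Both values are attained, the first by all regular droplets. If the droplet is regular and $s>0$, the remainder after the first bulk correction is $O(\beta^{-2})$ when $s>d-1$. Otherwise the expansion breaks down on every open subset of the bulk: the remainder has exact order $\beta^{-2}\log\beta$ when $s=d-1$, and $\beta^{-3/(1+\alpha)}$ when $s<d-1$.
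\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the problem}
Let $d\ge1$ and $\alpha\in(0,1)$ be such that $s:=d-2\alpha\ge0$. In a Riesz gas, the particles interact through the fundamental solution $\g$ of the fractional Laplacian
\[
Lu(x):=(-\Delta)^\alpha u(x)=\cc\ \mathrm{p.v.}\!\int_{\Rd}\frac{u(x)-u(y)}{|x-y|^{d+2\alpha}}\,dy,\qquad \cc=\cc(d,\alpha)>0 .
\]
Thus $\g$ is a positive multiple of $|x|^{-s}$ if $s>0$. The case $s=0$ is the one-dimensional log gas, with $\g=-\frac1\pi\log|x|$. The excluded value $\alpha=1$ would give the Coulomb gas.

In an external potential $V$, the mean-field energy of the gas is
\begin{equation}\label{defE}
\mathcal E(\mu):=\frac12\int_{\Rd}h^\mu\,d\mu+\int_{\Rd}V\,d\mu,\qquad h^\mu:=\g*\mu .
\end{equation}
Its minimizer over probability measures is the \emph{equilibrium measure} $\muv$, whose compact support $\Sigma$ is called the \emph{droplet}. It is determined by the condition that, for some constant $c_\infty$, the function
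\begin{equation}\label{defzeta}
\zeta:=h^{\muv}+V-c_\infty
\end{equation}
is nonnegative and vanishes on $\Sigma$. In particular, $h^{\muv}$ solves the fractional obstacle problem $\min(Lh^{\muv},\zeta)=0$.

At inverse temperature $\beta$, one minimizes instead the free energy
\[
\mathcal E_\beta(\mu):=\mathcal E(\mu)+\frac1\beta\int_{\Rd}\mu\log\mu .
\]
The minimizer $\mub$ is the \emph{thermal equilibrium measure}, and it satisfies
\begin{equation}\label{EL}
h^{\mub}+V+\frac1\beta\log\mub=c_\beta
\end{equation}
for a constant $c_\beta$. We refer to \cite[Chap.~2]{lectures} for these facts. A gas of $N$ particles at a fixed microscopic temperature corresponds to $\beta$ of order $N^{1-s/d}$, which is why one needs to understand $\mub$ for large $\beta$. We measure the error on the potentials by
\begin{equation}\label{defw}
w_\beta:=\beta\,\bigl(h^{\mub}-c_\beta-h^{\muv}+c_\infty\bigr).
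\end{equation}

The Coulomb case was treated by Armstrong and Serfaty \cite{AS}, for a droplet with $C^{1,1}$ boundary and under nondegeneracy conditions on $\muv$ and $\zeta$. They proved that
\begin{equation}\label{AS1}
\|w_\beta\|_{L^\infty(\Rd)}\le C,
\end{equation}
removing the factor $\log\beta$ from a bound obtained by Berman \cite{berman} on compact manifolds. They also proved that inside $\Sigma$, and in our normalization of $\g$,
\begin{equation}\label{AS2}
\mub=\Delta V+\beta^{-1}\Delta\log\Delta V+\beta^{-2}\Delta\Bigl(\frac{\Delta\log\Delta V}{\Delta V}\Bigr)+\cdots,
\end{equation}
to any order if $V$ is smooth. These estimates are an input for the local laws and central limit theorems of \cite{AS2,Sfluct}.

Much less is available for other kernels. Garc\'ia-Zelada and Padilla-Garza \cite{GP} quantify the convergence $\mub\to\muv$ in weak norms for Riesz-type kernels. Uniform convergence of the potentials, without a rate, is shown in \cite{PPT} for a class of bounded kernels. It is noted in \cite[Sec.~2.5]{lectures} that the decay estimate for $\mub$ in \cite{AS} extends to the Riesz case. For the log gas with quadratic $V$ there is an explicit formula \cite{ABG}, see also \cite{AD} for the edge. In their work on Riesz gases, Peilen and Serfaty \cite[Sec.~1.2]{PS} point to the poor understanding of $\mub$ in the nonlocal case as the reason why their estimates are not optimal at high temperature.

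We show here that \eqref{AS1} fails for every $\alpha\in(0,1)$, and that there is no expansion like \eqref{AS2} for regular droplets when $\alpha\ge\frac12$ and $s>0$. In both cases we find the exact order of the error.

The first failure comes from the vanishing of $\muv$ at the free boundary. The second has a different cause. The boundary layer carries an energy whose size is not an integer power of $\beta^{-1}$, and a dilation identity turns this energy into a linear statistic of $\mub$. Since the Laplacian is local, the bulk of a Coulomb gas does not feel this contribution. The fractional Laplacian, on the contrary, has a unique continuation property which forces it to appear in every open subset of the droplet.

As in \cite{AS,berman}, our pointwise bounds rest on comparison arguments. To estimate linear statistics we use the loop equation \cite{joh} with a transport field of the kind constructed in \cite{LS,PS}, together with an elementary case of the commutator estimate of \cite{Sduke}. The unique continuation argument goes back to M.~Riesz \cite{riesz}, see also \cite{GSU}.

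\subsection{Assumptions and results}
We write $\langle x\rangle:=1+|x|$ and always assume that, for some positive constants $c$, $C$ and $p$,
\begin{equation}\label{assV}
V\in C^\infty(\Rd),\qquad V(x)\ge c|x|-C,\qquad |\nabla V(x)|\le C\langle x\rangle^p .
\end{equation}
The first result needs no information on the droplet.

\begin{theo}\label{th1}
Assume \eqref{assV}. There exists $C(V,d,\alpha)$ such that, for $\beta$ large enough,
\begin{equation}\label{th1a}
-C\le w_\beta\le\log\beta+C\quad\text{in }\Rd
\end{equation}
and
\begin{equation}\label{th1b}
\sup_{\Rd}w_\beta\ge\frac{1-\alpha}{1+\alpha}\log\beta-\log\log\beta-C .
\end{equation}
Moreover, there is a potential satisfying \eqref{assV} for which $\sup w_\beta\ge\log\beta-\log\log\beta-C$.
\end{theo}

Next, set
\[
\delta(x):=\min\bigl(\dist(x,\partial\Sigma),1\bigr),\qquad \ell:=\beta^{-\frac1{1+\alpha}} .
\]
We call the droplet \emph{regular} if it is the closure of an open set $\Sint$ with $C^\infty$ boundary and if, for some $c>0$,
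\begin{equation}\label{assR}
\muv\ge c\,\delta^{1-\alpha}\ \text{ in }\Sigma,\qquad \zeta\ge c\,\delta^{1+\alpha}\ \text{ in }\Sigma^c .
\end{equation}
It need not be connected. These are the rates at regular points of the fractional obstacle problem, and they play the role of the nondegeneracy assumptions of \cite{AS}. They hold for $V=|x|^2$, where $\muv$ is a multiple of $(R_0^2-|x|^2)_+^{1-\alpha}$ and $\zeta$ is explicit \cite{BIK}. See \cite{PS} for sufficient conditions and a discussion of genericity. The notation $A\asymp B$ means that $A/B$ lies between two positive constants independent of $x$ and $\beta$.

\begin{theo}\label{th2}
Assume \eqref{assV} and that the droplet is regular. For $\beta$ large enough,
\begin{equation}\label{th2a}
\bigl|w_\beta+(1-\alpha)\log(\ell+\delta)\bigr|\le C\quad\text{and}\quad \mub\asymp(\ell+\delta)^{1-\alpha}e^{-\beta\zeta}\quad\text{in }\Rd .
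\end{equation}
In particular,
\begin{equation}\label{th2b}
\|w_\beta\|_{L^\infty}=\frac{1-\alpha}{1+\alpha}\log\beta+O(1),\qquad |c_\beta-c_\infty|\le\frac C\beta,\qquad \mub(\Sigma^c)\asymp\beta^{-\frac{2-\alpha}{1+\alpha}} .
\end{equation}
Moreover,
\begin{equation}\label{th2c}
|\mub-\muv|\le C\beta^{-1}(\ell+\delta)^{-2\alpha}\quad\text{in }\Sigma .
\end{equation}
\end{theo}

Our main result concerns the bulk expansion. It involves the quantity
\begin{equation}\label{defe}
e_\beta:=\begin{cases}
\beta^{-2}&\text{if }0<\alpha<\frac12,\\
\beta^{-2}\log\beta&\text{if }\alpha=\frac12,\\
\beta^{-\frac3{1+\alpha}}&\text{if }\frac12<\alpha<1.
\end{cases}
\end{equation}

\begin{theo}\label{th3}
Assume \eqref{assV}, that the droplet is regular and that $s>0$. There exists $\mu^{(1)}\in C^\infty(\Sint)$ with the following property. For every nonempty open set $U\Subset\Sint$ there are $c,C>0$ such that, for $\beta$ large enough,
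\begin{equation}\label{th3a}
\bigl\|\mub-\muv-\beta^{-1}\mu^{(1)}\bigr\|_{L^\infty(U)}\le Ce_\beta
\end{equation}
and, if $\alpha\ge\frac12$,
\begin{equation}\label{th3b}
\bigl\|\mub-\muv-\beta^{-1}\mu^{(1)}\bigr\|_{L^1(U)}\ge c\,e_\beta .
\end{equation}
\end{theo}

Under these assumptions the remainder is therefore $O(\beta^{-2})$ if and only if $s>d-1$. When $s\le d-1$, no polynomial in $\beta^{-1}$ approximates $\mub$ on $U$ to better than $e_\beta$, whatever the choice of $V$ and $U$. This covers charges confined to a plane and interacting through $1/|x|$. We do not decide whether the expansion breaks down at a later order when $s>d-1$. The log gas is left out of Theorem~\ref{th3} because the identity \eqref{virial}, on which the lower bound depends, degenerates at $s=0$.

The logarithmic loss also occurs on the other side of the Coulomb exponent. For $V=|x|^2$, $1<\alpha<2$ and $s>0$, we show in Remark~\ref{remsub} that $\|w_\beta\|_{L^\infty}\ge(\frac{\alpha-1}{\alpha+1}-o(1))\log\beta$.

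Section~\ref{sec2} collects regularity facts and two maximum principles, from which Theorem~\ref{th1} is deduced in Section~\ref{sec3}. In Section~\ref{sec4} we build barriers and prove Theorem~\ref{th2}. This gives the energy of the boundary layer and, in Section~\ref{sec5}, optimal estimates for smooth averages of $w_\beta$. In Section~\ref{sec6} we transfer them to the bulk and prove Theorem~\ref{th3}.

\section{First properties and the comparison principle}\label{sec2}

From now on $\beta$ is large, and $c,C$ are positive constants which do not depend on it. We abbreviate $w:=w_\beta$ and $\nu:=\mub-\muv$.

\subsection{Regularity}
Solutions of the fractional obstacle problem with a smooth obstacle are locally $C^{1,\alpha}$ by \cite{CSS}; see \cite{CDM} and \cite[Sec.~2.4]{lectures} for the application to equilibrium measures. Since $L$ maps $C^{1,\alpha}$ to $C^{0,1-\alpha}$ \cite[Sec.~2]{silv}, we have
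\begin{equation}\label{reg}
\zeta\in C^{1,\alpha}_{\rm loc}(\Rd),\qquad \muv\in C^{0,1-\alpha}(\Rd).
\end{equation}
The functions $\zeta$ and $\nabla\zeta$ vanish on $\Sigma$, and $\muv$ vanishes on $\partial\Sigma$. Using also \eqref{assV}, we get
\begin{equation}\label{upper}
\muv\le C\delta^{1-\alpha},\qquad \zeta\le C\delta^{1+\alpha}\ \text{ on bounded sets},\qquad \langle x\rangle\le C(1+\zeta(x)).
\end{equation}
Fix $R$ with $\Sigma\subset B_{R-1}$ and $\eta_0\in C_c^\infty(\Rd)$ equal to $1$ on $B_R$, and let $Z:=\eta_0\zeta$. As $Z-h^{\muv}$ is smooth,
\begin{equation}\label{LZ}
LZ=\muv+F_0\quad\text{with }F_0\in C^\infty(\Rd).
\end{equation}
For $x\in\Sint$ this reads $\muv(x)=-F_0(x)-\cc\int_{\Sigma^c}Z(y)|x-y|^{-d-2\alpha}dy$, where $|Z(y)|\le C|x-y|^{1+\alpha}$. Differentiating under the integral, we see that $\muv$ is smooth in $\Sint$ and that
\begin{equation}\label{dermu}
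|\nabla^k\muv|\le C\delta^{1-\alpha-k}\quad\text{in }\Sint,\qquad k=1,2.
\end{equation}

The density $\mub$ is positive and bounded \cite[Sec.~2.5]{lectures}. By \eqref{EL} and \eqref{assV} it decays exponentially, and it is smooth by iteration of the local H\"older estimates for Riesz potentials. Hence $w$ belongs to $C^{1,\alpha}_{\rm loc}$ and tends to $\beta(c_\infty-c_\beta)$ at infinity. Since $1+\alpha>2\alpha$, the function $Lw$ is defined pointwise, and
\begin{equation}\label{eqw}
\mub=e^{-w-\beta\zeta},\qquad Lw=\beta\nu=\beta\bigl(e^{-w-\beta\zeta}-\muv\bigr).
\end{equation}

\subsection{Two maximum principles}
The first lemma needs no ordering at infinity, because $\nu$ has total mass zero.

\begin{lem}\label{comp}
Let $u$ be smooth and constant outside a compact set. If $Lu\ge\beta(e^{-u-\beta\zeta}-\muv)$ in $\Rd$, then $w\le u$. If the opposite inequality holds in $\Rd$, then $w\ge u$.
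\end{lem}

\begin{proof}
Let $v:=w-u$ in the first case and $v:=u-w$ in the second. By \eqref{eqw}, $Lv<0$ in $\{v>0\}$, so $v$ cannot attain a positive global maximum. It therefore suffices to rule out that the limit $v_\infty$ of $v$ at infinity is positive.

Suppose that it is. Choose a smooth convex function $\Psi$ with $\Psi=0$ on $(-\infty,0]$ and $\Psi'=1$ on $[v_\infty/2,\infty)$. If a $C^{1,\alpha}$ function is constant outside a compact set, its image under $L$ is integrable with integral zero. This applies to $u$ and to $\Psi(v)-v$. Since $\int Lw=0$, we obtain $\int L\Psi(v)=\int Lv=0$. But convexity gives $L\Psi(v)\le\Psi'(v)Lv\le0$, and the last inequality is strict near infinity. This is a contradiction.
\end{proof}

Fix $\theta\in C_c^\infty(B_1)$ with $0\le\theta\le\theta(0)=1$, and write $\theta_{x_0,r}:=\theta((\cdot-x_0)/r)$.

\begin{lem}\label{screen}
Let $u\in C_c^2(\Rd)$ satisfy $Lu+mu=f$ in $B_r(x_0)$, where $m\ge m_0>0$. Then
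\[
m_0|u(x_0)|\le\|f\|_{L^\infty(B_r(x_0))}+Cr^{-2\alpha}\|u\|_{L^\infty(\Rd)} .
\]
\end{lem}

\begin{proof}
We may assume that $u(x_0)>0$. Let $M:=\|u\|_{L^\infty}$. The function $u+M\theta_{x_0,r}$ exceeds $M$ at $x_0$, so it attains its global maximum at some $z\in B_r(x_0)$, and $u(z)\ge u(x_0)$. Therefore
\[
0\le Lu(z)+ML\theta_{x_0,r}(z)\le f(z)-m_0u(x_0)+CMr^{-2\alpha}.\qedhere
\]
\end{proof}

\section{Two-sided bounds for an arbitrary droplet}\label{sec3}

\begin{proof}[Proof of Theorem~\ref{th1}]
\emph{Step 1.} Proof of \eqref{th1a}. The constant $-\log\|\muv\|_{L^\infty}$ is a subsolution of \eqref{eqw}, since $\zeta=0$ wherever $\muv>0$. Lemma~\ref{comp} gives the lower bound.

For the upper bound, choose $\chi=\theta_{x_0,r}$ such that $\muv\ge c$ on $\supp\chi$, and let $u:=\log\beta+K-\chi$. Outside $\supp\chi$, for $K$ large, \eqref{upper} gives
\[
Lu(x)=\cc\int\frac{\chi(y)\,dy}{|x-y|^{d+2\alpha}}\ge c\langle x\rangle^{-d-2\alpha}\ge e^{-K-\zeta}\ge\beta e^{-u-\beta\zeta}.
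\]
On $\supp\chi$ we have $Lu\ge-C\ge e^{1-K}-c\beta\ge\beta(e^{-u}-\muv)$ for $\beta$ large. Hence $w\le u$.

\smallskip
\emph{Step 2.} Proof of \eqref{th1b}. Testing \eqref{eqw} against $\theta_{x_0,r}$ yields, for all $x_0$ and $r$,
\begin{equation}\label{test}
r^{-d}\Bigl|\int\theta_{x_0,r}\,d\nu\Bigr|=\frac{r^{-d}}\beta\Bigl|\int w\,L\theta_{x_0,r}\Bigr|\le\frac{C}{\beta r^{2\alpha}}\|w\|_{L^\infty}.
\end{equation}
Take $x_0\in\partial\Sigma$ and $r=\ell$. In $B_\ell(x_0)$ we have $\beta\zeta\le C$ and $\muv\le C\ell^{1-\alpha}$ by \eqref{upper}. In particular $\mub\ge c\,e^{-\sup w}$ there. Since $\beta^{-1}\ell^{-2\alpha}=\ell^{1-\alpha}$, we deduce from \eqref{test} and \eqref{th1a} that $e^{-\sup w}\le C\ell^{1-\alpha}\log\beta$, which is \eqref{th1b}.

\smallskip
\emph{Step 3.} The example. Let $\mu\in C_c^\infty(B_1)$ be a probability density. Let $\zeta_0\ge0$ be smooth, equal to $0$ in $B_2$ and to $|x|^2$ for large $|x|$. Then $V:=\zeta_0-h^\mu$ satisfies \eqref{assV}, with $\muv=\mu$ and $\zeta=\zeta_0$. Applying \eqref{test} to a fixed ball contained in $B_2\setminus B_1$ gives $e^{-\sup w}\le C\beta^{-1}\log\beta$.
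\end{proof}

\begin{remark}\label{remsub}
Let $1<\alpha<2$, $s=d-2\alpha>0$ and $V=|x|^2$. The equilibrium measure is still a multiple of $(R_0^2-|x|^2)_+^{1-\alpha}$, see \cite{FM}. The relations \eqref{test} and $\mub=e^{-w-\beta\zeta}$ use no maximum principle and remain valid. With $M:=\|w\|_{L^\infty}$, $x_0\in\partial\Sigma$ and $r$ small, they give
\[
r^{1-\alpha}\le Ce^M+CM\beta^{-1}r^{-2\alpha}.
\]
If $M\le\log\beta$, we absorb the last term by taking $r^{1+\alpha}=2C\beta^{-1}\log\beta$. In all cases it follows that $M\ge\frac{\alpha-1}{\alpha+1}\log\beta-\log\log\beta-C$.
\end{remark}

\section{Barrier argument for a regular droplet}\label{sec4}

In the rest of the paper the droplet is regular. Let $\sigma\in C^\infty(\Rd)$ be negative in $\Sint$, positive in $\Sigma^c$, equal to the signed distance near $\partial\Sigma$, and equal to $1$ outside $B_R$. Then $|\sigma|\asymp\delta$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For small $\ep>0$ we define
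\[
\rho_\ep:=(\ep^2+\sigma^2)^{1/2},\qquad \chi_\ep:=\chi(\sigma/\ep),\qquad \omega_\ep(x):=\rho_\ep(x)^{-2\alpha}\langle x\rangle^{-d-2\alpha}.
\]

\begin{lem}\label{geom}
The following bounds hold uniformly for small $\ep$. For each $\kappa>0$ and all $x\in\Rd$,
\begin{equation}\label{tail}
\int_{|y-x|\ge\kappa\rho_\ep(x)}\Bigl(1+\log^2\frac{\rho_\ep(y)}{\rho_\ep(x)}\Bigr)\frac{dy}{|x-y|^{d+2\alpha}}\le C_\kappa\,\rho_\ep(x)^{-2\alpha}.
\end{equation}
Moreover,
\begin{equation}\label{Lbar}
|L\log\rho_\ep|+|L\chi_\ep|\le C\omega_\ep\ \text{ in }\Rd,\qquad -L\chi_\ep\ge c\,\omega_\ep\ \text{ in }\{\sigma\ge-\ep\}.
\end{equation}
\end{lem}

\begin{proof}
Let $r\ge\kappa\rho_\ep(x)$ and $r':=\min(r,1)$. As $\rho_\ep$ is bounded and Lipschitz, $\rho_\ep\le C_\kappa r'$ in $B_r(x)$. As $\partial\Sigma$ is smooth, $|\{\rho_\ep<tr'\}\cap B_r(x)|\le Ct|B_r|$ for all $t\in(0,1)$. Thus the average of $\log^2(\rho_\ep/r')$ over $B_r(x)$ is bounded, and
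\[
\fint_{B_r(x)}\log^2\frac{\rho_\ep(y)}{\rho_\ep(x)}\,dy\le C_\kappa\Bigl(1+\log^2\frac r{\rho_\ep(x)}\Bigr).
\]
Summing over dyadic values of $r$ gives \eqref{tail}.

For $k=1,2$ we have $|\nabla^k\log\rho_\ep|+|\nabla^k\chi_\ep|\le C\rho_\ep^{-k}$. If $\kappa$ is small, then $\rho_\ep\asymp\rho_\ep(x)$ in the ball of center $x$ and radius $\kappa\rho_\ep(x)$. Together with \eqref{tail}, this proves the first bound in \eqref{Lbar} for $|x|\le2R$. For $|x|>2R$, it holds because both functions are constant outside $B_R$ and bounded in $L^1(B_R)$.

Finally, if $\sigma(x)\ge-\ep$, then $-L\chi_\ep(x)=\cc\int\chi_\ep(y)|x-y|^{-d-2\alpha}dy$. The set $\{\chi_\ep=1\}$ contains a ball of radius $c\rho_\ep(x)$ within distance $C\rho_\ep(x)\langle x\rangle$ of $x$. Indeed, if $x$ is close to $\partial\Sigma$, we center it on the normal through $x$ at depth $4\rho_\ep(x)$; otherwise we use a fixed ball in $\Sint$. This gives the second bound.
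\end{proof}

We now write $\rho:=\rho_\ell\asymp\ell+\delta$.

\begin{prop}\label{barrier}
We have $|w+(1-\alpha)\log\rho|\le C$ in $\Rd$.
\end{prop}

\begin{proof}
Let $u_\ep^\pm:=-(1-\alpha)\log\rho_\ep\mp K\chi_\ep$. By \eqref{Lbar}, we can fix $K$ and $C_1$ independent of $\ep$ such that
\[
\pm Lu_\ep^\pm\ge\omega_\ep\ \text{ in }\{\sigma\ge-\ep\},\qquad |Lu_\ep^\pm|\le C_1\rho_\ep^{-2\alpha}\ \text{ in }\Rd .
\]

\emph{Step 1.} The lower barrier. Let $u:=u_\ell^--K'$. In $\Sigma^c$ we have $Lu\le0\le\beta e^{-u-\beta\zeta}$. In $\Sigma$, using \eqref{upper} and $\beta\rho^{1+\alpha}\ge1$, we have for $K'$ large
\[
\beta(e^{-u}-\muv)\ge(e^{K'-K}-C)\,\beta\rho^{1-\alpha}\ge C_1\rho^{-2\alpha}\ge Lu .
\]
Lemma~\ref{comp} yields $w\ge u$.

\smallskip
\emph{Step 2.} The upper barrier. Let $u:=u^+_\ep+K'$ with $\ep=A\ell$. By \eqref{assR}, there is $c_1>0$ independent of $\ep$ such that $\muv\ge2c_1\rho_\ep^{1-\alpha}$ in $\{\sigma<-\ep\}$. We fix $A\ge1$ with $c_1A^{1+\alpha}\ge C_1$. If $e^{K-K'}\le c_1$, then in this set
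\[
\beta(e^{-u}-\muv)\le-c_1\beta\rho_\ep^{1-\alpha}\le-C_1\rho_\ep^{-2\alpha}\le Lu .
\]
In $\{\sigma\ge-\ep\}$, the assumption \eqref{assR} gives $\beta\rho_\ep^{1+\alpha}\le C(1+\beta\zeta)$. Also $\langle x\rangle\le C(1+\beta\zeta)$ by \eqref{upper}. Hence, increasing $K'$ if necessary, we have there
\[
\beta e^{-u-\beta\zeta}\le Ce^{-K'}(1+\beta\zeta)^{1+d+2\alpha}e^{-\beta\zeta}\,\omega_\ep\le\omega_\ep\le Lu .
\]
Lemma~\ref{comp} yields $w\le u$, and we conclude since $\rho_{A\ell}\asymp\rho$.
\end{proof}

Inside the droplet we work with
\[
q:=\log\frac{\mub}{\muv}=-w-\log\muv\in C^\infty(\Sint).
\]
For any cutoff $\eta\in C_c^\infty(\Sint)$, the equation \eqref{eqw} can be written as
\begin{equation}\label{eqq}
L(\eta q)+\beta\muv(e^q-1)=S\quad\text{in }\Sint,\qquad S:=L(w+\eta q).
\end{equation}

\begin{lem}\label{lemq}
In $\Sint$ we have $|q|\le C+\log(\ell/\delta)$ where $\delta\le\ell$, and $|q|\le C\beta^{-1}\delta^{-1-\alpha}$ where $\delta\ge\ell$.
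\end{lem}

\begin{proof}
Proposition~\ref{barrier} and $\muv\asymp\delta^{1-\alpha}$ give $q=(1-\alpha)\log(\rho/\delta)+O(1)$, which proves the first bound.

Let now $x_0\in\Sint$ with $4r:=\delta(x_0)\ge\ell$. Take $0\le\eta\le1$ supported in $B_{3r}(x_0)$ and equal to $1$ in $B_{2r}(x_0)$. Since $|q|\le C$ in $B_{3r}(x_0)$, the function $w+\eta q$ differs from $-(1-\alpha)\log\rho$ by $O(1)$ in $\Rd$. In $B_{2r}(x_0)$ it equals $-\log\muv$, whose Hessian is $O(r^{-2})$ by \eqref{dermu} and \eqref{assR}. Using \eqref{tail}, we find $|S|\le Cr^{-2\alpha}$ in $B_r(x_0)$. We conclude by applying Lemma~\ref{screen} to \eqref{eqq}, with $u=\eta q$ and $m=\beta\muv(e^q-1)/q\ge c\beta r^{1-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Proposition~\ref{barrier} and \eqref{eqw} give \eqref{th2a} and the first claim in \eqref{th2b}. The second claim follows by letting $|x|\to\infty$.

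By \eqref{th2a}, \eqref{assR} and \eqref{upper}, for any fixed $t>0$ and $k\ge0$,
\begin{equation}\label{far}
\int_{\{\sigma\ge t\}}\bigl(\langle x\rangle^k+\beta\zeta\bigr)\,d\mub\le Ce^{-c\beta}.
\end{equation}
Integrating along the normals to $\partial\Sigma$, we then get
\begin{equation}\label{out}
\int_{\Sigma^c}(1+\beta\zeta)\,d\mub\le C\int_0^\infty(\ell+t)^{1-\alpha}e^{-c\beta t^{1+\alpha}}dt+Ce^{-c\beta}\le C\ell^{2-\alpha}.
\end{equation}
Conversely, $\mub\ge c\ell^{1-\alpha}$ in $\{0<\sigma<\ell\}$. This completes the proof of \eqref{th2b}.

Finally, \eqref{th2c} follows from Lemma~\ref{lemq} where $\delta\ge\ell$. Where $\delta\le\ell$, both densities are at most $C\ell^{1-\alpha}=C\beta^{-1}\ell^{-2\alpha}$.
\end{proof}

\section{Energy of the boundary layer and optimal weak estimates}\label{sec5}

From here on we assume that $s>0$. The quantity \eqref{defe} arises through
\begin{equation}\label{eint}
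\beta^2e_\beta\asymp\int_\ell^1t^{-2\alpha}\,dt\asymp\int_{\Rd}\omega_\ell .
\end{equation}
Note that $\beta e_\beta\to0$ and that $\ell^{2-\alpha}=\beta^{-1}\ell^{1-2\alpha}\le C\beta e_\beta$. Therefore \eqref{th2c}, \eqref{out} and Lemma~\ref{lemq} imply
\begin{equation}\label{small}
\|\nu\|_{L^1(\Rd)}+\beta\int\zeta\,d\mub+\int_\Sigma|q|\,\delta^{1-\alpha}\le C\beta e_\beta .
\end{equation}

\subsection{The energy}
Let
\[
[u]^2:=\frac\cc2\iint\frac{(u(x)-u(y))^2}{|x-y|^{d+2\alpha}}\,dx\,dy .
\]
If $u-h^f$ is constant, where $f\in L^1\cap L^\infty$ and $\int f=0$, then $[u]^2=\int uf$ by Plancherel's theorem.

\begin{lem}\label{energy}
We have $[w]^2\asymp\beta^2e_\beta$ and $\mathcal E(\mub)-\mathcal E(\muv)\asymp e_\beta$.
\end{lem}

\begin{proof}
Let $u:=-(1-\alpha)\log\rho$, which is constant outside $B_R$. The bound $|\nabla u|\le C/\rho$ and \eqref{tail} give $[u]^2\le C\int_{B_R}\rho^{-2\alpha}\le C\beta^2e_\beta$. By Proposition~\ref{barrier}, \eqref{Lbar} and \eqref{small},
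\[
[w-u]^2=\int(w-u)\,L(w-u)\le C\beta\|\nu\|_{L^1}+C\int\omega_\ell\le C\beta^2e_\beta .
\]
This proves the upper bound on $[w]$.

For the lower bound, fix $K$ large and then $t_1$ small. Let $x$ be such that $t:=\sigma(x)\in[\ell,t_1]$. For $y\in B_t(x+Kt\nabla\sigma(x))$ we have $\rho(y)\ge Kt\ge K\rho(x)/2$, so $w(x)-w(y)\ge1$ by Proposition~\ref{barrier}. Integrating over these pairs gives $[w]^2\ge c\int_\ell^{t_1}t^{-2\alpha}dt\ge c\beta^2e_\beta$.

The second assertion follows from the first, \eqref{small} and the identity
\[
\mathcal E(\mub)-\mathcal E(\muv)=\int\zeta\,d\mub+\frac1{2\beta^2}[w]^2 .\qedhere
\]
\end{proof}

\subsection{Smooth averages of the potential}
Let $\mathcal F$ be the normed space of functions $F\in C^\infty(\Rd)$ for which
\[
\|F\|:=\sup_{x\in\Rd}\langle x\rangle^{d+2\alpha}|F(x)|+\|F\|_{C^3(B_R)}<\infty .
\]

\begin{prop}\label{weak}
There is a linear form $\Lambda$ on $\mathcal F$, independent of $\beta$, such that
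\[
\Bigl|\int wF-\Lambda(F)\Bigr|\le C\beta e_\beta\|F\|\qquad\text{for all }F\in\mathcal F.
\]
\end{prop}

We will use the boundary regularity theorem of Grubb \cite{grubb}, in the local form of \cite[Thm.~1.4]{AR}. It states the following. Suppose that $u$ is bounded and continuous, vanishes on $\Sigma$, and solves $Lu=F$ in $\Sigma^c$ with $F\in C^\infty(\Rd)$. Then, on a small fixed collar $\mathcal N:=\{0\le\sigma\le t_0\}$,
\begin{equation}\label{schauder}
u/\sigma^\alpha\in C^\infty(\mathcal N),\qquad \|u/\sigma^\alpha\|_{C^2(\mathcal N)}\le C\bigl(\|u\|_{L^\infty(\Rd)}+\|F\|_{C^3(B_R)}\bigr).
\end{equation}

\begin{proof}
We may assume that $\|F\|=1$. The linearity of $\Lambda$ will follow from the estimate, since $\beta e_\beta\to0$.

\smallskip
\emph{Step 1.} Duality. We use balayage onto $\Sigma$, all of whose points are regular for the Dirichlet problem \cite[Chaps.~IV--V]{landkof}. It provides positive measures $m_\pm$ on $\Sigma$, of mass at most $\int F_\pm$, whose potentials are continuous, bounded by $h^{F_\pm}$, and equal to $h^{F_\pm}$ on $\Sigma$. There is also a probability measure $m_0$ on $\Sigma$ whose potential is continuous and constant on $\Sigma$.

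Let $f:=m_--m_++am_0$, with $a$ chosen so that $F+f$ has total mass zero. Then $|a|\le C$ and $h^{F+f}$ is constant on $\Sigma$. Subtracting this constant, we obtain a continuous function $\phi$ such that
\[
|\phi|\le C,\qquad \phi=0\ \text{ on }\Sigma,\qquad L\phi=F+f\ \text{ in }\Rd .
\]
Both $\nu$ and $F+f$ have mass zero, so Fubini's theorem gives $\beta\int\phi\,d\nu=\int w\,(F+f)$. We will see in Step~3 that $f$ has a density bounded by $C\delta^{-\alpha}$. Since $w=-q-\log\muv$ in $\Sint$, it follows that
\begin{equation}\label{dual}
\int wF-\Lambda(F)=\beta\int\phi\,d\mub+\int_\Sigma qf,\qquad\text{where }\ \Lambda(F):=\int_\Sigma f\log\muv .
\end{equation}
Estimating the two terms on the right separately would only give $C\beta\ell^2$. We show that they almost cancel.

\smallskip
\emph{Step 2.} The transport field. We apply \eqref{schauder} to $Z$, using \eqref{LZ}. Since $\zeta\asymp\sigma^{1+\alpha}$ on $\mathcal N$, the quotient $\zeta/\sigma^{1+\alpha}$ is smooth and positive there. After reducing $t_0$, the same holds for $\sigma^{-\alpha}\nabla\sigma\cdot\nabla\zeta$. Applying \eqref{schauder} to $\phi$, we find that
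\[
X:=\frac{\phi}{\nabla\sigma\cdot\nabla\zeta}\,\nabla\sigma
\]
is bounded in $C^2(\mathcal N)$. We extend it to a field $X\in C^2_c(B_R;\Rd)$ with $\|X\|_{C^2}\le C$. Then
\begin{equation}\label{defpsi}
\psi:=\phi-X\cdot\nabla\zeta\quad\text{satisfies}\quad|\psi|\le C,\qquad \psi=0\ \text{ in }\{\sigma\le t_0\}.
\end{equation}

\smallskip
\emph{Step 3.} We claim that $f$ has a density, and that
\begin{equation}\label{claimf}
|f-\dv(X\muv)|\le C\delta^{1-\alpha}\quad\text{in }\Sigma .
\end{equation}
By \eqref{reg} and \eqref{dermu}, we have $\muv\in W^{1,1}(\Rd)$ and $\nabla Z\in C_c^{0,\alpha}$. Mollifying $Z$ and passing to the limit, we obtain in the sense of distributions
\[
L(X\cdot\nabla Z)=X\cdot\nabla LZ+J,\qquad J(x):=\cc\ \mathrm{p.v.}\!\int\frac{(X(x)-X(y))\cdot\nabla Z(y)}{|x-y|^{d+2\alpha}}\,dy .
\]
The function $J$ is continuous. Indeed, it differs from $\nabla Z\cdot LX$ by an integral whose integrand is bounded by $C\min(|x-y|^{1+\alpha},1)|x-y|^{-d-2\alpha}$.

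Since $X\cdot\nabla Z=X\cdot\nabla\zeta$, the relations \eqref{LZ} and \eqref{defpsi} give, in $\{\sigma<t_0/2\}$,
\[
f=X\cdot\nabla\muv+J+E,\qquad E:=X\cdot\nabla F_0+L\psi-F,
\]
and $E$ is bounded in $C^1$ of this set. Both $f$ and $\nabla\muv$ vanish outside $\Sigma$, so by continuity $J+E=0$ on $\partial\Sigma$.

For $x\in\Sint$, only points $y\in\Sigma^c$ contribute to $J(x)$, and $|\nabla Z(y)|\le C|x-y|^\alpha$. Hence
\[
|\nabla J(x)|\le C\int_{|x-y|\ge\delta(x)}|x-y|^{-d-\alpha}\,dy\le C\delta(x)^{-\alpha}.
\]
Integrating from the nearest boundary point gives $|J+E|\le C\delta^{1-\alpha}$ in $\Sigma$. The term $\muv\dv X$ obeys the same bound, and \eqref{claimf} follows.

\smallskip
\emph{Step 4.} The loop equation. We integrate the relation $\nabla\mub=-\mub\nabla(w+\beta\zeta)$ against $X$ to get
\[
\int\dv X\,d\mub=\beta\int X\cdot\nabla\zeta\,d\mub+\int X\cdot\nabla w\,d\muv+\frac1\beta\int(X\cdot\nabla w)\,Lw .
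\]
Integration by parts gives
\[
\int X\cdot\nabla w\,d\muv=\int_\Sigma(q+\log\muv)\dv(X\muv)=\int_\Sigma q\dv(X\muv)+\int\dv X\,d\muv .
\]
Therefore
\begin{equation}\label{loop}
\beta\int X\cdot\nabla\zeta\,d\mub+\int_\Sigma q\dv(X\muv)=\int\dv X\,d\nu-\frac1\beta\int(X\cdot\nabla w)\,Lw .
\end{equation}
The last integral equals
\[
\frac\cc4\iint|x-y|^{-d-2\alpha}\,\bigl(X(x)\cdot\nabla_x+X(y)\cdot\nabla_y\bigr)(w(x)-w(y))^2\,dx\,dy,
\]
which converges absolutely because $X\cdot\nabla w\in C_c^{0,\alpha}$. We integrate by parts in $\{|x-y|>\ep\}$. For fixed $\beta$, the boundary term is $O(\ep^{2-2\alpha})$. The divergence of the field $|x-y|^{-d-2\alpha}(X(x),X(y))$ in $\R^{2d}$ is bounded by $C\|\nabla X\|_{L^\infty}|x-y|^{-d-2\alpha}$. Letting $\ep\to0$, we obtain $|\int(X\cdot\nabla w)Lw|\le C[w]^2$.

By \eqref{small} and Lemma~\ref{energy}, the right-hand side of \eqref{loop} is thus $O(\beta e_\beta)$. By \eqref{defpsi} and \eqref{claimf}, its left-hand side differs from $\beta\int\phi\,d\mub+\int_\Sigma qf$ by at most
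\[
C\beta\,\mub(\{\sigma\ge t_0\})+C\int_\Sigma|q|\,\delta^{1-\alpha}.
\]
This is $O(\beta e_\beta)$ by \eqref{far} and \eqref{small}. In view of \eqref{dual}, the proof is complete.
\end{proof}

The form $\Lambda$ corresponds to the entropic part of the mean in the central limit theorem of \cite{PS}. Proposition~\ref{weak} says that the linear forms
\begin{equation}\label{defR}
\mathcal R_\beta(F):=\frac1{\beta e_\beta}\Bigl(\int wF-\Lambda(F)\Bigr)
\end{equation}
are uniformly bounded on $\mathcal F$. We next check that they do not tend to zero.

\begin{lem}\label{lemvir}
Let $\xi:=\eta_0\,(x\cdot\nabla V+sV)\in C_c^\infty(\Rd)$. Then $L\xi\in\mathcal F$ and $\mathcal R_\beta(L\xi)\ge c$ for $\beta$ large.
\end{lem}

\begin{proof}
The push-forward of $\mub$ under $x\mapsto tx$ has free energy
\[
\frac{t^{-s}}2\int h^{\mub}d\mub+\int V(tx)\,d\mub+\frac1\beta\int\mub\log\mub-\frac d\beta\log t .
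\]
The derivative of this expression vanishes at $t=1$. The same holds for $\muv$, without the last two terms. Subtracting the two identities, we get
\begin{equation}\label{virial}
\int(x\cdot\nabla V+sV)\,d\nu=\frac d\beta+s\,\bigl(\mathcal E(\mub)-\mathcal E(\muv)\bigr).
\end{equation}
The function $L\xi$ is smooth and is $O(|x|^{-d-2\alpha})$ at infinity, so it belongs to $\mathcal F$. By \eqref{eqw}, \eqref{virial} and \eqref{far},
\[
\int w\,L\xi=\beta\int\xi\,d\nu=d+s\beta\bigl(\mathcal E(\mub)-\mathcal E(\muv)\bigr)+O(e^{-c\beta}).
\]
Lemma~\ref{energy} now shows that $\Lambda(L\xi)=d$ and, as $s>0$, that $\mathcal R_\beta(L\xi)\ge c$.
\end{proof}

\section{Unique continuation and the bulk expansion}\label{sec6}

Let $U\Subset\Sint$ be open and nonempty; constants may now depend on $U$. Let $U_t$ denote the $t$-neighborhood of $U$. We fix $r>0$ and $\eta\in C_c^\infty(\Sint)$ with $\eta=1$ on $U_{3r}$, and set
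\[
\lambda:=d+2\alpha,\qquad F_y(x):=\cc\,\frac{1-\eta(x)}{|x-y|^{\lambda}}\quad\text{for }y\in U_{2r}.
\]
The map $y\mapsto F_y$ is smooth from $U_{2r}$ to $\mathcal F$, with bounded derivatives of every order.

\begin{lem}\label{pointwise}
There exists $\mu^{(1)}\in C^\infty(\Sint)$, independent of $U$, such that uniformly for $y\in U$,
\begin{equation}\label{repr}
\mub(y)-\muv(y)-\beta^{-1}\mu^{(1)}(y)=-e_\beta\,\mathcal R_\beta(F_y)+O(\beta^{-2}).
\end{equation}
\end{lem}

\begin{proof}
Since $w+\eta q=-\eta\log\muv+(1-\eta)w$, the function $S$ of \eqref{eqq} is given in $U_{2r}$ by
\[
S(y)=-L(\eta\log\muv)(y)-\int wF_y=\mu^{(1)}(y)-\beta e_\beta\mathcal R_\beta(F_y),
\]
where $\mu^{(1)}(y):=-L(\eta\log\muv)(y)-\Lambda(F_y)$. Proposition~\ref{barrier} gives $\int|w|\langle x\rangle^{-\lambda}\le C$. Hence $S$ is bounded in every $C^k(U_{2r})$, uniformly in $\beta$, and its limit $\mu^{(1)}$ is smooth.

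Take $\tilde\eta\in C_c^\infty(U_{2r})$ equal to $1$ on $U_r$, and let
\[
u:=\eta q-\frac{\tilde\eta S}{\beta\muv}.
\]
By Lemma~\ref{lemq}, $q=O(\beta^{-1})$ on $\supp\eta$. Thus $\|u\|_{L^\infty}\le C\beta^{-1}$, and \eqref{eqq} gives $Lu+\beta\muv u=O(\beta^{-1})$ in $U_r$. Lemma~\ref{screen} then yields $|u|\le C\beta^{-2}$ in $U$. It follows that
\[
\nu=\muv(e^q-1)=\beta^{-1}S+O(\beta^{-2})\quad\text{in }U,
\]
which is \eqref{repr}. In particular $\mu^{(1)}=\lim\beta\nu$ in $U$, so this function does not depend on the choice of $U$ or $\eta$.
\end{proof}

The next lemma is a form of the uniqueness theorem of M.~Riesz \cite{riesz}, and the proof by inversion is his.

\begin{lem}\label{ucp}
Let $\mathcal R$ be a bounded linear form on $\mathcal F$ which vanishes on $C_c^\infty(\Sint)$ and on $F_y$ for every $y\in U$. Then $\mathcal R(L\xi)=0$ for all $\xi\in C_c^\infty(\Rd)$.
\end{lem}

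\begin{proof}
Place the origin at a point of $U$, and let $\mathcal V$ be the linear span of $|x|^{-\lambda}$ and all its partial derivatives. Differentiating the identity $\mathcal R(F_y)=0$ at $y=0$ shows that $\mathcal R$ vanishes on $(1-\eta)\mathcal V$.

Since $\Delta|x|^{-a}=a(a+2-d)|x|^{-a-2}$ and $\lambda>d$, the space $\mathcal V$ contains $|x|^{-\lambda-2k}$ for all integers $k\ge0$. For a multi-index $\gamma$ we have
\[
\partial_j\bigl(x^\gamma|x|^{-\lambda-2k}\bigr)=(\partial_jx^\gamma)\,|x|^{-\lambda-2k}-(\lambda+2k)\,x_jx^\gamma|x|^{-\lambda-2k-2}.
\]
By induction on $|\gamma|$, it follows that $\mathcal V$ contains $x^\gamma|x|^{-\lambda-2k}$ whenever $|\gamma|\le k$. In particular, it contains $|x|^{-\lambda}P(z)$ for every polynomial $P$ in the variable $z:=x/|x|^2$.

Write $L\xi(x)=|x|^{-\lambda}G(z)$. The function $G$ is smooth away from $z=0$. For small $z$ it is given by
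\[
G(z)=-\cc\int\xi(y)\,\bigl(1-2z\cdot y+|z|^2|y|^2\bigr)^{-\lambda/2}dy,
\]
so it is smooth in all of $\Rd$. Choose polynomials $P_n$ converging to $G$ in $C^3(\overline{B}_{1/r})$. As $1-\eta$ vanishes in $B_r$, the functions $(1-\eta)|x|^{-\lambda}P_n(z)$ converge to $(1-\eta)L\xi$ in $\mathcal F$. Hence $\mathcal R((1-\eta)L\xi)=0$. Finally, $\mathcal R(\eta L\xi)=0$ by assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
The upper bound \eqref{th3a} follows from \eqref{repr} and Proposition~\ref{weak}, since $\beta^{-2}\le e_\beta$.

Let now $\alpha\ge\frac12$, so that $\beta^{-2}=o(e_\beta)$. If \eqref{th3b} fails, its left-hand side is $o(e_\beta)$ along some sequence $\beta\to\infty$. By the Banach--Alaoglu theorem, the forms $\mathcal R_\beta$ have a weak-$*$ cluster point $\mathcal R$ along this sequence.

By \eqref{repr}, the functions $y\mapsto\mathcal R_\beta(F_y)$ tend to $0$ in $L^1(U)$. Their gradients are uniformly bounded, so they tend to $0$ at every point of $U$. Thus $\mathcal R(F_y)=0$ for all $y\in U$.

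If $F\in C_c^\infty(\Sint)$, Lemma~\ref{lemq} gives $\int wF=-\int F\log\muv+O(\beta^{-1})$. Hence $\Lambda(F)=-\int F\log\muv$ and $\mathcal R_\beta(F)=O(\beta^{-2}/e_\beta)$, so that $\mathcal R(F)=0$.

Lemma~\ref{ucp} then shows that $\mathcal R(L\xi)=0$ for all $\xi\in C_c^\infty(\Rd)$. This contradicts Lemma~\ref{lemvir}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} N. Abatangelo, X. Ros-Oton, Obstacle problems for integro-differential operators: higher regularity of free boundaries, \emph{Adv. Math.} 360 (2020).

\bibitem{ABG} R. Allez, J.-P. Bouchaud, A. Guionnet, Invariant beta ensembles and the Gauss--Wigner crossover, \emph{Phys. Rev. Lett.} 109 (2012).

\bibitem{AD} R. Allez, L. Dumaz, Tracy--Widom at high temperature, \emph{J. Stat. Phys.} 156 (2014).

\bibitem{AS2} S. Armstrong, S. Serfaty, Local laws and rigidity for Coulomb gases at any temperature, \emph{Ann. Probab.} 49 (2021).

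\bibitem{AS} S. Armstrong, S. Serfaty, Thermal approximation of the equilibrium measure and obstacle problem, \emph{Ann. Fac. Sci. Toulouse Math.} 31 (2022); arXiv:1912.13018.

\bibitem{berman} R. J. Berman, From Monge--Amp\`ere equations to envelopes and geodesic rays in the zero temperature limit, \emph{Math. Z.} 291 (2019).

\bibitem{BIK} P. Biler, C. Imbert, G. Karch, The nonlocal porous medium equation: Barenblatt profiles and other weak solutions, \emph{Arch. Ration. Mech. Anal.} 215 (2015).

\bibitem{CSS} L. Caffarelli, S. Salsa, L. Silvestre, Regularity estimates for the solution and the free boundary of the obstacle problem for the fractional Laplacian, \emph{Invent. Math.} 171 (2008).

\bibitem{CDM} J. A. Carrillo, M. G. Delgadino, A. Mellet, Regularity of local minimizers of the interaction energy via obstacle problems, \emph{Comm. Math. Phys.} 343 (2016).

\bibitem{FM} R. L. Frank, R. W. Matzke, Minimizers for an aggregation model with attractive-repulsive interaction, \emph{Arch. Ration. Mech. Anal.} 249 (2025).

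\bibitem{GP} D. Garc\'ia-Zelada, D. Padilla-Garza, Generalized transport inequalities and concentration bounds for Riesz-type gases, arXiv:2209.00587.

\bibitem{GSU} T. Ghosh, M. Salo, G. Uhlmann, The Calder\'on problem for the fractional Schr\"odinger equation, \emph{Anal. PDE} 13 (2020).

\bibitem{grubb} G. Grubb, Fractional Laplacians on domains, a development of H\"ormander's theory of $\mu$-transmission pseudodifferential operators, \emph{Adv. Math.} 268 (2015).

\bibitem{joh} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} 91 (1998).

\bibitem{landkof} N. S. Landkof, \emph{Foundations of Modern Potential Theory}, Springer, 1972.

\bibitem{LS} T. Lebl\'e, S. Serfaty, Fluctuations of two dimensional Coulomb gases, \emph{Geom. Funct. Anal.} 28 (2018).

\bibitem{PPT} D. Padilla-Garza, L. Peilen, E. Thoma, Emergence of a Poisson process in weakly interacting particle systems, arXiv:2405.02625.

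\bibitem{PS} L. Peilen, S. Serfaty, Local laws and fluctuations for super-Coulombic Riesz gases, with an appendix by X. Ros-Oton, arXiv:2511.18623.

\bibitem{riesz} M. Riesz, Int\'egrales de Riemann--Liouville et potentiels, \emph{Acta Sci. Math. (Szeged)} 9 (1938).

\bibitem{Sduke} S. Serfaty, Mean field limit for Coulomb-type flows, \emph{Duke Math. J.} 169 (2020).

\bibitem{Sfluct} S. Serfaty, Gaussian fluctuations and free energy expansion for Coulomb gases at any temperature, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 59 (2023).

\bibitem{lectures} S. Serfaty, \emph{Lectures on Coulomb and Riesz Gases}, arXiv:2407.21194.

\bibitem{silv} L. Silvestre, Regularity of the obstacle problem for a fractional power of the Laplace operator, \emph{Comm. Pure Appl. Math.} 60 (2007).

\end{thebibliography}

\end{document}
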